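\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ocal}{\mathcal{O}}
\DeclareMathOperator{\Null}{Null}

\title{Solving Sampled Nonconvex Equality-Constrained Problems\\ to High Accuracy without a Morse Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curtis, Guo, and Robinson showed that progressive sampling solves a finite-sum equality-constrained problem at a cost logarithmic in the accuracy $\epsilon$, provided that the problem is strongly Morse. In this paper, it is shown that sampling itself can supply the required nondegeneracy. Consider any $N$ terms in $n$ variables that have $\nu$-H\"older third derivatives and whose gradients disagree along directions of vanishing curvature. If slightly more than $nN^{2/(2+\nu)}$ terms are left out at random, then a resampling algorithm finds a strict local minimizer of the remaining problem with $\mathrm{poly}(N)+N\log_2\log_2(1/\epsilon)$ evaluations. The problem is not perturbed and the data may be discrete. The exponent $2/(2+\nu)$ is optimal: below it, every algorithm needs a power of $1/\epsilon$ evaluations. On some instances covered by the guarantee, a direct solve by the Gradient-Eigenstep method also needs a power of $1/\epsilon$. As an application, sample average approximations can be solved to high accuracy at polynomial cost, with high probability, for every $\nu>0$, whereas this is impossible for $\nu=0$.
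\end{abstract}

\section{Introduction}

We are concerned with the cost of computing a highly accurate local solution of a nonconvex equality-constrained problem whose objective and constraint functions are averages of many terms. General guarantees for such problems are polynomial in $1/\epsilon$, where $\epsilon$ is the stationarity tolerance. This is the case for the Gradient-Eigenstep method \cite{Goyens}, which minimizes Fletcher's augmented Lagrangian \cite{Fletcher}, and for recent stochastic methods \cite{Bollapragada,Cui}. Polynomial dependence cannot be avoided in the worst case, even with two variables \cite{Bubeck,Hollender,Vavasis}. Logarithmic dependence is typically obtained by assuming that degenerate stationary points do not exist; see, e.g., \cite{Carmon}.

Our starting point is the work of Curtis, Guo, and Robinson \cite{CGR1,CGR2}. Following the unconstrained analyses in \cite{Mei,Mokhtari}, they assume that the full-sample problem is strongly Morse. They then prove that warm-started solves over growing sample sets reach accuracy $\epsilon$ with a number of individual evaluations of order $N\log(1/\epsilon)$. Two questions remain. The first is whether anything similar holds when the underlying problem is degenerate. The second is whether passing through several sample sets can be essentially better than solving the target problem directly. The comparison in \cite{CGR2} is between upper bounds, and under the Morse assumption a direct solve also has cost of order $N\log(1/\epsilon)$: one can run the method of \cite{Goyens} to a fixed accuracy and then apply \cite[Theorem~2.1]{CGR2}.

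Morse assumptions are usually justified by genericity. Almost every perturbation of a problem is nondegenerate \cite{DIL,Fujiwara,GP,SR}, there are quantitative versions of this fact \cite{Yomdin}, and random perturbations can improve complexity bounds \cite{Cortild,ST}. These results concern perturbations that range over a continuum. A data set, in contrast, has finitely many subsets, all of which may lie in an exceptional set of measure zero. Moreover, the existence of a nondegenerate minimizer does not mean that one can be found.

Our contributions are threefold. Throughout, we replace the Morse assumption by a transversality condition: near stationary points, the individual gradients must vary along each direction in which the Hessian of the Lagrangian is nearly singular.

First, we give an algorithm for the problem obtained by omitting $w$ of the $N$ terms. It reaches the prescribed sample set by exchanging one term at a time. For every admissible data set, and a uniformly random choice of omitted terms, it converges quadratically to a strict local minimizer after polynomially many evaluations, except with probability of order
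\[
 \sqrt{n/w}\;N^{1/(2+\nu)}
\]
(Theorem~\ref{th.main}). Here, $\nu$ is the H\"older exponent of the third derivatives.

Second, we prove lower bounds. The probability above is optimal in both $N$ and $w$, and if $w\le N^{2/(2+\nu)}$, then every algorithm needs a power of $1/\epsilon$ evaluations (Theorem~\ref{th.lower}). We also give instances covered by Theorem~\ref{th.main} on which a direct Gradient-Eigenstep solve needs $\epsilon^{-2/3}$ iterations for \emph{every} sample set of the prescribed size (Theorem~\ref{th.direct}). Thus, changing the sample can turn a power of $1/\epsilon$ into an iterated logarithm.

Third, we apply these results to sample average approximations with independent draws from a distribution that may be discrete. Given some auxiliary draws, such a problem can be solved to high accuracy at polynomial cost, with high probability, whenever $\nu>0$. With only bounded third derivatives it cannot (Theorem~\ref{th.saa}).

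Several ideas in our proofs have precedents. Bounding the sensitivity of an optimal value by averaging over random data is the idea behind isolation lemmas \cite{BV}. Following a path of problems whose members all have a known distribution is central to randomized homotopy methods \cite{BP}. The hidden curve in \S\ref{sec.lower} adapts the constructions in \cite{Bubeck,Vavasis}. The coordinate-by-coordinate instance in the same section resembles that in \cite{Du}, and it imitates a successive-approximation analog-to-digital converter.

\subsection{Notation}

We write $[N]:=\{1,\dots,N\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm and for the norms that it induces on matrices and multilinear maps. For $c:\R^n\to\R^m$, the matrix $\nabla c(x)\in\R^{n\times m}$ is the transposed Jacobian. If $A\in\R^{n\times m}$ has rank $m$, then $\sigma_m(A)$ is its least singular value and $A^\dagger:=(A^TA)^{-1}A^T$.

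A single number $\kappa\ge2$ bounds all constants in our assumptions. We write $\Ocal(a)$ for a quantity of norm at most $\kappa^{C}a$, where $C$ is an absolute constant. In particular, this notation hides no dependence on $n$, $m$, $N$, $w$, $\nu$, or the parameter $\Gamma$ introduced below.

\subsection{Organization}

The algorithm and its analysis are in \S\ref{sec.alg}, and the lower bounds are in \S\ref{sec.lower}. Sample average approximation is treated in \S\ref{sec.saa}. We close in \S\ref{sec.conclusion}.

\section{Progressive Resampling Algorithm}\label{sec.alg}

Let $0\le m<n$, and let $f_i:\R^n\to\R$ and $c_i:\R^n\to\R^m$ be given for $i\in[N]$. For nonempty $\Scal\subseteq[N]$, consider
\begin{equation}\label{eq.prob}
 \min_{x\in\R^n}\ f_\Scal(x):=\frac1{|\Scal|}\sum_{i\in\Scal}f_i(x)
 \quad\text{subject to}\quad
 c_\Scal(x):=\frac1{|\Scal|}\sum_{i\in\Scal}c_i(x)=0.
\end{equation}
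For $z=(x,\hat y)$, let $L_i(z):=f_i(x)+c_i(x)^T\hat y$, and let $L_\Scal$ be the average of these functions over $\Scal$. The derivatives $\nabla L_\Scal$ and $\nabla^2L_\Scal$ are taken with respect to $z$. We drop the subscript when $\Scal=[N]$. An \emph{individual evaluation} returns the values and the first two derivatives of one pair $(f_i,c_i)$ at one point. Linear algebra is assumed to be exact.

Let $x_0$ be an initial point and let $\nu\in[0,1]$. Our first two assumptions concern smoothness and regularity.

\begin{assumption}\label{ass.smooth}
Each map $(f_i,c_i)$ is three times continuously differentiable. On a compact convex set $\Bcal\subseteq\{x:\|x\|\le\kappa\}$, its derivatives of orders $0$ through $3$ have norm at most $\kappa$, and its third derivative is $\nu$-H\"older continuous with constant $\kappa$.
\end{assumption}

\begin{assumption}\label{ass.licq}
Let $\Ccal:=\{x\in\Bcal:\|c(x)\|\le1/\kappa,\ f(x)\le f(x_0)+1/\kappa\}$, and let $\hat\Ccal$ be the open $(1/\kappa)$-neighborhood of $\Ccal$. Then $\hat\Ccal\subseteq\Bcal$, and $\sigma_m(\nabla c(x))\ge1/\kappa$ for all $x\in\hat\Ccal$.
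\end{assumption}

The next assumption takes the place of the Morse property.

\begin{assumption}\label{ass.trans}
For every $z\in\Ccal\times\R^m$ with $\|\nabla L(z)\|\le1/\kappa$, one has
\begin{equation}\label{eq.trans}
 (\nabla^2L(z))^2+\frac1N\sum_{i\in[N]}(\nabla L_i(z)-\nabla L(z))(\nabla L_i(z)-\nabla L(z))^T\succeq\kappa^{-2}I.
\end{equation}
\end{assumption}

For a strongly Morse problem, the first term in \eqref{eq.trans} is uniformly positive definite by itself. Assumption~\ref{ass.trans} lets the covariance make up for any missing curvature. It is a quantitative form of the hypothesis of the transversality theorem \cite{GP}, with the weights of the terms as parameters. For example, suppose that the constraints are not sampled. Then the assumption holds, for a suitable $\kappa$, whenever the covariance of the $\nabla f_i(x)$ is uniformly positive definite on $\Null(\nabla c(x)^T)$. This places no restriction on the stationary points of $f$.

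Fix $w\in[N-1]$ and $p:=N-w$. From now on, a \emph{sample set} is a subset of $[N]$ of size $p$. A \emph{random exchange} replaces a sample set $\Scal$ by $(\Scal\setminus\{i\})\cup\{j\}$, where $i\in\Scal$ and $j\in\Scal^c:=[N]\setminus\Scal$ are uniform and independent. The least-squares multiplier, Fletcher's augmented Lagrangian, and the least reduced curvature are
\begin{align}
 y_\Scal(x)&:=-\nabla c_\Scal(x)^\dagger\nabla f_\Scal(x),\nonumber\\
 F_\Scal(x)&:=L_\Scal(x,y_\Scal(x))+\rho\|c_\Scal(x)\|^2,\nonumber\\
 \lambda_\Scal(z)&:=\min\{d^T\nabla^2_{xx}L_\Scal(z)d:\ \|d\|=1,\ \nabla c_\Scal(x)^Td=0\}.\label{eq.lambda}
\end{align}

We take $\rho$, and then $\Gamma$, to be sufficiently large powers of $\kappa$ with absolute exponents. Throughout this section, we suppose that Assumptions~\ref{ass.smooth}--\ref{ass.trans} hold and that
\begin{equation}\label{eq.regime}
 \Gamma\le w\le N/\Gamma\quad\text{and}\quad\|c(x_0)\|\le1/\Gamma.
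\end{equation}
The remaining parameters are
\begin{equation}\label{eq.params}
 s:=(\Gamma N)^{-1/(2+\nu)},\qquad \beta:=s^{1+\nu},\qquad \eta:=\beta^2/\Gamma,\qquad T:=\lceil N^{3/2}\rceil.
\end{equation}
Since $N\ge\Gamma^2$, they satisfy
\begin{equation}\label{eq.relations}
 \eta\le s^{2+\nu}=\frac1{\Gamma N},\qquad \beta\le s\le\Gamma^{-1/3},\qquad Ns\ge\Gamma^{1/2}.
\end{equation}

Our method is Algorithm~\ref{alg.main}, in which ties are broken by a fixed rule. Like progressive sampling, it solves a sequence of sampled problems with warm starts. However, the sample sets form a random walk that ends at the target, and a step along the direction of least curvature is tried even when that curvature is positive.

\begin{algorithm}[ht]
\caption{Progressive Resampling for Solving \eqref{eq.prob}}\label{alg.main}
\begin{algorithmic}[1]
\Require sample set $\Scal$, initial point $x_0$, tolerance $\epsilon\in(0,1/4]$, and the parameters above
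\State draw $K$ uniformly from $[T]$, and set $\Scal_K\gets\Scal$ and $d_0\gets0$
\State for $k=K-1,\dots,1$, obtain $\Scal_k$ from $\Scal_{k+1}$ by a random exchange
\For{$k=1,\dots,K$}
 \State set $x$ to a minimizer of $F_{\Scal_k}$ over $\{x_0,\ x_{k-1},\ x_{k-1}+sd_{k-1},\ x_{k-1}-sd_{k-1}\}$\label{line.probe}
 \State \textbf{while} $\|\nabla F_{\Scal_k}(x)\|>\eta$, set $x\gets x-\Gamma^{-1}\nabla F_{\Scal_k}(x)$
 \State set $x_k\gets x$, $z_k\gets(x_k,y_{\Scal_k}(x_k))$, and $\lambda_k\gets\lambda_{\Scal_k}(z_k)$, and let $d_k$ attain the minimum in \eqref{eq.lambda}
\EndFor
\State \textbf{if} $\lambda_K<\beta$, report failure and stop
\State \Return the result of $\lceil\log_2\log_2(1/\epsilon)\rceil$ Newton steps for $\nabla L_\Scal(z)=0$, started at $z_K$
\end{algorithmic}
\end{algorithm}

Our first lemma collects basic properties of $F_\Scal$. Part (c) is essentially \cite[Proposition~2.2]{Goyens}.

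\begin{lemma}\label{lem.basic}
The following hold for every sample set $\Scal$.
\begin{enumerate}
\item[(a)] On $\hat\Ccal$, one has $\sigma_m(\nabla c_\Scal)\ge1/(2\kappa)$ and $\|y_\Scal\|\le2\kappa^2$. The derivatives of orders $0$ through $2$ of $y_\Scal$ and $F_\Scal$ are $\Ocal(1)$ there, and one exchange alters $y_\Scal$ and $F_\Scal$ by $\Ocal(1/N)$.
\item[(b)] If $x\in\hat\Ccal$ and $F_\Scal(x)\le F_\Scal(x_0)$, then $x\in\Ccal$.
\item[(c)] If $x\in\hat\Ccal$, then $\nabla L_\Scal(x,y_\Scal(x))=\Ocal(\|\nabla F_\Scal(x)\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $f_\Scal-f=(w/N)(f_\Scal-f_{\Scal^c})$, this function and its first three derivatives are $\Ocal(1/\Gamma)$ on $\Bcal$. The same holds for $c_\Scal-c$. This gives the bounds on $\sigma_m(\nabla c_\Scal)$ and $\|y_\Scal\|$. On the matrices within distance $1/(2\kappa)$ of $\nabla c(x)$, the map $A\mapsto A^\dagger$ has first and second derivatives $\Ocal(1)$. The chain rule yields the rest of (a). The bounds on $y_\Scal$ do not involve $\rho$.

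For (b), one has $F_\Scal(x_0)\le f(x_0)+\Ocal(1/\Gamma)$ by \eqref{eq.regime}. Also, $c_\Scal^Ty_\Scal\ge-\frac\rho2\|c_\Scal\|^2-2\kappa^4/\rho$. Hence,
\[
 f(x)+\tfrac\rho2\|c_\Scal(x)\|^2\le f(x_0)+2\kappa^4/\rho+\Ocal(1/\Gamma)\le f(x_0)+1/\kappa.
\]
As $|f|\le\kappa$, it follows that $\|c(x)\|\le\sqrt{6\kappa/\rho}+\Ocal(1/\Gamma)\le1/\kappa$, so $x\in\Ccal$.

For (c), omitting arguments, one has
\[
 \nabla F_\Scal=\nabla_xL_\Scal+(\nabla y_\Scal+2\rho\nabla c_\Scal)c_\Scal
 \quad\text{and}\quad\nabla c_\Scal^\dagger\nabla_xL_\Scal=0.
\]
Thus, $\nabla c_\Scal^\dagger\nabla F_\Scal=(2\rho I+\nabla c_\Scal^\dagger\nabla y_\Scal)c_\Scal$. For $\rho\ge\|\nabla c_\Scal^\dagger\nabla y_\Scal\|$, this bounds $c_\Scal$, and the first identity then bounds $\nabla_xL_\Scal$.
\end{proof}

The next lemma is the core of the analysis. Part (a) measures the average effect of an exchange at a fixed point. Part (b) shows that, at a degenerate point, an exchange creates an opportunity for descent.

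\begin{lemma}\label{lem.exchange}
Let $\Scal$ be a sample set and let $x\in\Ccal$ satisfy $\|\nabla F_\Scal(x)\|\le\eta$. Set $z:=(x,y_\Scal(x))$ and $\lambda:=\lambda_\Scal(z)$, and let $d$ attain the minimum in \eqref{eq.lambda}. Let $\Scal'$ result from $\Scal$ by a random exchange.
\begin{enumerate}
\item[(a)] One has $\E[F_{\Scal'}(x)]-F_\Scal(x)=\frac1p(L_{\Scal^c}(z)-L_\Scal(z))+\Ocal(N^{-2})$.
\item[(b)] There is $\theta\in(0,1]$, depending only on $\kappa$ and with $1/\theta=\Ocal(1)$, such that $\lambda<\beta$ implies
\[
 \E\big[\min\{F_{\Scal'}(x+sd),F_{\Scal'}(x-sd)\}-F_{\Scal'}(x)\big]\le-\theta s/N.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let the exchange remove $i$ and insert $j$. At any $\bar x\in\hat\Ccal$, Lemma~\ref{lem.basic}(a) gives
\begin{align}
 F_{\Scal'}(\bar x)-F_\Scal(\bar x)
 &=\tfrac1p(L_j-L_i)(\bar x,y_\Scal(\bar x))+c_{\Scal'}^T(y_{\Scal'}-y_\Scal)+\rho(\|c_{\Scal'}\|^2-\|c_\Scal\|^2)\nonumber\\
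 &=\tfrac1p(L_j-L_i)(\bar x,y_\Scal(\bar x))+\Ocal(\|c_\Scal(\bar x)\|/N+N^{-2}).\label{eq.swap}
\end{align}
By Lemma~\ref{lem.basic}(c), one has $\nabla L_\Scal(z)=\Ocal(\eta)$. In particular, $c_\Scal(x)=\Ocal(1/N)$. Averaging \eqref{eq.swap} over $(i,j)$ at $\bar x=x$ proves (a).

For (b), define
\[
 e:=\nabla y_\Scal(x)^Td,\qquad u:=(d,e),\qquad g_l:=u^T\nabla L_l(z)\quad\text{for }l\in[N],
\]
and let $q$ be the second derivative of $c_\Scal$ at $x$ along $d$. The segment between $x-sd$ and $x+sd$ lies in $\hat\Ccal$. For $t=\pm s$, since $\nabla c_\Scal(x)^Td=0$,
\begin{equation}\label{eq.cy}
 c_\Scal(x+td)=\tfrac12t^2q+\Ocal(\eta+s^3),\qquad y_\Scal(x+td)=y_\Scal(x)+te+\Ocal(s^2).
\end{equation}
With $\eta\le s^{2+\nu}$, this yields
\[
 F_\Scal(x+td)=L_\Scal(x+td,y_\Scal(x))+\tfrac12t^3q^Te+\Ocal(s^{3+\nu}).
\]
Expand the Lagrangian to third order in $t$ and average over the two signs. The linear and cubic terms cancel. Since $L_\Scal(z)\le F_\Scal(x)$, one obtains
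\begin{equation}\label{eq.even}
 \tfrac12\big(F_\Scal(x+sd)+F_\Scal(x-sd)\big)-F_\Scal(x)\le\tfrac12\lambda s^2+\Ocal(s^{3+\nu}).
\end{equation}

Next, \eqref{eq.swap} and \eqref{eq.cy} show that
\begin{equation}\label{eq.odd}
 (F_{\Scal'}-F_\Scal)(x\pm sd)=(F_{\Scal'}-F_\Scal)(x)\pm\tfrac sp(g_j-g_i)+\Ocal(s^2/N+N^{-2}).
\end{equation}
By \eqref{eq.relations}, the errors in \eqref{eq.even} and \eqref{eq.odd} are $\Ocal(\Gamma^{-1/3}s/N)$. Let $a:=\frac12(F_\Scal(x+sd)-F_\Scal(x-sd))$, which does not depend on $(i,j)$. The minimum of two numbers is their mean less half of their distance, so
\[
 \min_\pm F_{\Scal'}(x\pm sd)-F_{\Scal'}(x)\le\tfrac12\lambda s^2-\big|a+\tfrac sp(g_j-g_i)\big|+\Ocal(\Gamma^{-1/3}s/N).
\]
Taking the expectation over $i$ for fixed $j$, the left-hand side in (b) is at most
\begin{equation}\label{eq.gain}
 \tfrac12\lambda s^2-\frac sN\big(D-\Ocal(\Gamma^{-1/3})\big),
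 \quad\text{where}\quad D:=\min_{b\in\R}\frac1p\sum_{l\in\Scal}|g_l-b|.
\end{equation}

If $\lambda\le-\Gamma^{-1/4}$, then $\lambda s^2\le-\Gamma^{1/4}s/N$ by \eqref{eq.relations}, and (b) follows. Otherwise, one has $|\lambda|\le\Gamma^{-1/4}$ and $\lambda s^2\le\beta s^2=s/(\Gamma N)$. It then suffices to show that $1/D=\Ocal(1)$.

Observe that $\nabla^2L_\Scal(z)u=(r,0)$, where $r:=\nabla^2_{xx}L_\Scal(z)d+\nabla c_\Scal(x)e$. By the choice of $d$, the projection of $r$ onto $\Null(\nabla c_\Scal(x)^T)$ is $\lambda d$. Differentiating the identity
\[
 \nabla c_\Scal(\bar x)^T\nabla_xL_\Scal(\bar x,y_\Scal(\bar x))=0
\]
at $x$ along $d$ gives $\nabla c_\Scal(x)^Tr=\Ocal(\eta)$. Hence, $r=\Ocal(\Gamma^{-1/4})$.

Passing from $\Scal$ to $[N]$ alters derivatives by $\Ocal(1/\Gamma)$. Therefore, $\|\nabla L(z)\|\le1/\kappa$ and $\nabla^2L(z)u=\Ocal(\Gamma^{-1/4})$. Since $\|u\|\ge1$, Assumption~\ref{ass.trans} shows that the variance of $g_l$ over $l\in[N]$ is at least $1/(2\kappa^2)$. As $G:=\max_l|g_l|=\Ocal(1)$, the variance over $l\in\Scal$ is at least $1/(4\kappa^2)$. For independent uniform $l,l'\in\Scal$, one concludes that
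\[
 D\ge\tfrac12\E|g_l-g_{l'}|\ge\frac{\E(g_l-g_{l'})^2}{4G}\ge\frac1{8\kappa^2G},
\]
as required.
\end{proof}

The iterates depend on the sample sets, so we bound the quantity in Lemma~\ref{lem.exchange}(a) uniformly over $\Zcal:=\Bcal\times\{\hat y:\|\hat y\|\le2\kappa^2\}$. The argument is standard, and its first step goes back to Hoeffding \cite{Hoeffding}.

\begin{lemma}\label{lem.drift}
For a uniformly random sample set $\Scal$, one has
\[
 \E\sup_{z\in\Zcal}\big(L_{\Scal^c}(z)-L_\Scal(z)\big)=\Ocal(\sqrt{n/w}).
\]
\end{lemma}
\begin{proof}
One has $L_{\Scal^c}-L_\Scal=(N/p)(L_{\Scal^c}-L)$ and $N/p\le2$. Generate $\Scal^c$ by drawing $i_1,\dots,i_w$ independently and uniformly from $[N]$, then completing the set of drawn indices uniformly to a set of size $w$. Given $\Scal^c$, each $i_k$ is uniform on $\Scal^c$. By Jensen's inequality and symmetrization,
\[
 \E\sup_{\Zcal}(L_{\Scal^c}-L)\le\E\sup_{\Zcal}\frac1w\sum_{k\in[w]}(L_{i_k}-L)\le\frac{\sqrt{2\pi}}w\,\E\sup_{\Zcal}\sum_{k\in[w]}\zeta_kL_{i_k},
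\]
where the $\zeta_k$ are independent standard Gaussians.

The functions $L_i$ have a common Lipschitz constant $\ell=\Ocal(1)$ on $\Zcal$. Given the indices, the increments of the last process thus have variance no larger than those of $z\mapsto\ell\sqrt w\,\bar\zeta^Tz$, where $\bar\zeta$ is standard Gaussian in $\R^{n+m}$. The Sudakov--Fernique inequality \cite[Theorem~7.2.11]{Vershynin} states that, for centered Gaussian processes, this ordering of increments implies the same ordering of expected suprema. The expected supremum of the latter process is $\Ocal(\sqrt{wn})$.
\end{proof}

Let us compare the last two lemmas. An exchange raises the merit function by about $\sqrt{n/w}/N$ at most, on average. At a degenerate point, it also permits a decrease of about $s/N$. Since the merit function is bounded, degenerate iterates must be rare once $s\gg\sqrt{n/w}$. If $\nu=0$, then $s$ is of order $N^{-1/2}$ and this never happens. The cancellation of the cubic terms in \eqref{eq.even} is what makes a longer step possible when $\nu>0$.

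We can now prove our main result.

\begin{theorem}\label{th.main}
Suppose that Assumptions~\ref{ass.smooth}--\ref{ass.trans} and \eqref{eq.regime} hold.
\begin{enumerate}
\item[(a)] For every sample set $\Scal$, Algorithm~\ref{alg.main} uses at most
\begin{equation}\label{eq.cost}
 \Gamma^6N^{25/6}+N\lceil\log_2\log_2(1/\epsilon)\rceil
\end{equation}
individual evaluations.
\item[(b)] Unless it reports failure, it returns $z$ with
\[
 \|\nabla L_\Scal(z)\|\le\epsilon,\qquad\lambda_\Scal(z)\ge\beta/2,\qquad\|z-z_*\|\le\epsilon,
\]
where $z_*=(x_*,y_*)$ satisfies $\nabla L_\Scal(z_*)=0$ and $\lambda_\Scal(z_*)\ge\beta/2$. In particular, $x_*$ is a strict local minimizer of \eqref{eq.prob}.
\item[(c)] If $\Scal$ is a uniformly random sample set, then the probability of failure is at most
\begin{equation}\label{eq.fail}
 \Gamma\sqrt{n/w}\;N^{1/(2+\nu)}.
\end{equation}
\end{enumerate}
\end{theorem}
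\begin{proof}
Consider part (a). If $x_{k-1}\in\Ccal$, then all candidates in line~\ref{line.probe} lie in $\hat\Ccal$. The selected one is no worse than $x_0$, so it lies in $\Ccal$ by Lemma~\ref{lem.basic}(b). A gradient step from $\Ccal$ has length $\Ocal(1/\Gamma)$ and therefore stays in $\hat\Ccal$. Since $\nabla^2F_{\Scal_k}=\Ocal(1)$, it reduces $F_{\Scal_k}$ by at least $\eta^2/(2\Gamma)$, and hence it ends in $\Ccal$. By induction, all iterates lie in $\Ccal$.

The merit values are $\Ocal(1)$, and each exchange raises them by $\Ocal(1/N)$. The total reduction over all gradient steps is thus $\Ocal(1+T/N)=\Ocal(\sqrt N)$. As $\beta\ge(\Gamma N)^{-2/3}$, the number of gradient steps is
\[
 \Ocal(\Gamma\sqrt N\eta^{-2})=\Ocal(\Gamma^{17/3}N^{19/6}).
\]
Before the Newton steps, $\Ocal(T)$ further points are examined. Each point costs at most $N$ individual evaluations, which gives \eqref{eq.cost}.

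Consider part (b), and suppose that $\lambda_K\ge\beta$. In a system $\nabla^2L_\Scal(z_K)(d,e)=r$, the second block determines the component of $d$ in the range of $\nabla c_\Scal(x_K)$, which is $\Ocal(\|r\|)$. The first block then determines the null-space component of $d$ and the vector $e$, both of which are $\Ocal(\|r\|/\beta)$. Hence,
\[
 B:=\|\nabla^2L_\Scal(z_K)^{-1}\|=\Ocal(1/\beta),
\]
and the first Newton step has length $r_0=\Ocal(\eta/\beta)=\Ocal(\beta/\Gamma)$. On the ball of radius $2r_0$ about $z_K$, the matrix $\nabla^2L_\Scal$ has a Lipschitz constant $M=\Ocal(1)$. Thus, $BMr_0=\Ocal(1/\Gamma)\le1/4$.

Under this condition, the Newton--Kantorovich theorem \cite[\S12.6]{OR} states that the Newton iterates remain in the ball and converge to a zero $z_*$ of $\nabla L_\Scal$, with error at most $4r_02^{-2^l}$ after $l$ steps. This gives the two bounds involving $\epsilon$. On the ball, both $\nabla^2_{xx}L_\Scal$ and the projector onto $\Null(\nabla c_\Scal^T)$ vary by $\Ocal(\beta/\Gamma)$. Consequently, $\lambda_\Scal\ge\beta/2$ throughout it.

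Finally, consider part (c). The transition matrix of a random exchange is symmetric. Therefore, given $K$, the sequence $(\Scal_1,\dots,\Scal_K)$ is distributed as a walk that starts at a uniform sample set and moves \emph{forward} by random exchanges. Moreover, $(x_k,\lambda_k,d_k)$ is a function of $(\Scal_1,\dots,\Scal_k)$ that does not depend on $K$. We may thus run the main loop along one forward walk $\Scal_1,\dots,\Scal_{T+1}$, and the failure probability equals $\frac1T\sum_{k\in[T]}\Prob(\lambda_k<\beta)$.

Let $V_k:=F_{\Scal_k}(x_k)$. By line~\ref{line.probe}, $V_{k+1}$ is at most the value of $F_{\Scal_{k+1}}$ at each of $x_k$ and $x_k\pm sd_k$. Apply Lemma~\ref{lem.exchange} conditionally on $(\Scal_1,\dots,\Scal_k)$. Since $z_k\in\Zcal$ and $\Scal_k$ is uniform, Lemma~\ref{lem.drift} then gives
\[
 \E V_{k+1}-\E V_k\le\Ocal\Big(\frac{\sqrt{n/w}}N\Big)-\frac{\theta s}N\,\Prob(\lambda_k<\beta).
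\]
Summing over $k\in[T]$ and using $V_k=\Ocal(1)$, one finds that
\[
 \frac1T\sum_{k\in[T]}\Prob(\lambda_k<\beta)=\Ocal\Big(\frac{\sqrt{n/w}+N/T}{s}\Big).
\]
Here, $N/T\le\sqrt{n/w}$ and $1/s\le\Gamma^{1/2}N^{1/(2+\nu)}$. This proves \eqref{eq.fail}.
\end{proof}

For Lipschitz third derivatives, Theorem~\ref{th.main} gives success probability $1-\delta$ once $w\ge\Gamma^2nN^{2/3}/\delta^2$, which is a vanishing fraction of the data as $N$ grows. Note also that the failure event does not depend on $\epsilon$, and that the algorithm detects it.

\section{Lower Bounds}\label{sec.lower}

In this section, we show that the threshold in Theorem~\ref{th.main} is optimal, and that a direct solve does not enjoy the same guarantee. Our instances are unconstrained and start at the origin. One can make them constrained by adding a variable that is required to be zero. Subscripts on $x$ and $t$ now denote components.

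In the first theorem, a \emph{query} returns the values and all derivatives of all terms at one point.

\begin{theorem}\label{th.lower}
There are absolute constants $\kappa$ and $b$ such that the following hold for every $\nu\in[0,1]$, every $N$ divisible by $4$, and every $w\in[N/2]$. Let $\Scal$ be a uniformly random sample set. All instances below satisfy Assumptions~\ref{ass.smooth}--\ref{ass.trans}.
\begin{enumerate}
\item[(a)] There is an instance with $n=1$ for which \eqref{eq.prob} has no strict local minimizer with probability at least $\min\{3/4,\ N^{1/(2+\nu)}/\sqrt w\}$.
\item[(b)] Suppose that $w\le N^{2/(2+\nu)}$. For every $\epsilon>0$ and every randomized algorithm that makes at most $\frac18(p\epsilon)^{-1/b}-1$ queries, there is an instance with $n=2$ on which its output satisfies $\|\nabla f_\Scal(x)\|\le\epsilon$ with probability less than $1/3$.
\end{enumerate}
\end{theorem}
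\begin{proof}
Fix a smooth nondecreasing function $\psi$ with $\psi(t+1)=\psi(t)+1$ and $\psi=0$ on $[-\frac14,\frac14]$. For $\mu\in[0,\frac14]$, let $\psi_\mu(t):=(1-\mu)\psi(t)+\mu t$. Let $H:\R^n\to\R$ be smooth and $\Z^n$-periodic, with derivatives of orders $0$ through $4$ bounded by $\frac14$. Let $\xi_1,\dots,\xi_N$ take each value in $\{-1,1\}^n$ equally often. With $h:=p^{-1/(2+\nu)}$, define
\begin{equation}\label{eq.stairs}
 f_i(x):=\sum_{j\in[n]}\Big(\frac hp\int_0^{x_j/h}\psi_\mu+\max\{|x_j|-10,0\}^4\Big)+\frac hpH(x/h)-\xi_i^Tx.
\end{equation}
The terms with the factor $h/p=h^{3+\nu}$ have third derivatives of order $h^\nu$ and fourth derivatives of order $h^{\nu-1}$. Since $\min\{h^\nu,h^{\nu-1}r\}\le r^\nu$ for $r>0$, Assumption~\ref{ass.smooth} holds on $\Bcal=[-13,13]^n$. The quartic terms ensure Assumption~\ref{ass.licq}. The covariance in \eqref{eq.trans} is the identity.

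Let $k:=\sum_{i\in\Scal}\xi_i=-\sum_{i\in\Scal^c}\xi_i\in\Z^n$. Each component has mean zero and variance at most $w$. With $t=x/h$, one has
\begin{equation}\label{eq.stairgrad}
 p\,\partial_jf_\Scal(x)=\psi_\mu(t_j)-k_j+\partial_jH(t)\quad\text{if }|x_j|\le10.
\end{equation}
Let $\mathcal E$ be the event $\|k\|_\infty\le9/h$. On $\mathcal E$, the additional term that appears in \eqref{eq.stairgrad} when $|x_j|>10$ has the same sign as $\psi_\mu(t_j)-k_j$.

For (a), take $\mu=0$ and $H=0$. Then $f_\Scal$ is convex, and on $\mathcal E$ its derivative vanishes whenever $|t-k|\le\frac14$. Thus, it has no strict local minimizer. The law of $k$ is symmetric and unimodal on $w+2\Z$, being an affine image of a hypergeometric law. Also, $\Prob(|k|\le2\sqrt w)\ge3/4$ by Chebyshev's inequality. This proves the claim if $9/h\ge2\sqrt w$. Otherwise, the interval $[-2\sqrt w,2\sqrt w]$ contains at most $3\sqrt w$ lattice points, and $\mathcal E$ comprises at least $8/h$ of the most likely ones. Hence,
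\[
 \Prob(\mathcal E)\ge\frac2{h\sqrt w}\ge\frac{N^{1/(2+\nu)}}{\sqrt w}.
\]

For (b), Chebyshev's inequality gives $\Prob(\mathcal E^c)\le2wh^2/81\le4/81$. We use $H$ to hide the minimizer at the end of a random curve. Let $M:=\lfloor(p\epsilon)^{-1/b}\rfloor$; we may assume that $M\ge8$. Fix three smooth functions:
\begin{itemize}
\item $\phi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\phi'\le2$;
\item $\chi$ takes values in $[0,1]$ and is supported in $(-1,1)$, with $\chi(0)=1$;
\item $\pi\ge0$ is supported in $(-\frac14,\frac14)$, with $\pi(\frac18)=\frac18$ and $\pi'\le\frac12$.
\end{itemize}
Draw $\alpha_1,\dots,\alpha_M$ independently and uniformly from $[M]$. Set $\omega:=1/(30M^2)$ and
\begin{gather*}
 \gamma(t_1):=\sum_{r\in[M]}\frac{\alpha_r}{10M^2}\,\phi(8Mt_1-r+1),\qquad
 \Theta(t):=(t_1,\ t_2-\gamma(t_1)),\\
 \Phi(t):=(t_1-\chi(t_2/\omega)\pi(t_1),\ t_2),\qquad
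 \Psi:=\Theta^{-1}\circ\Phi\circ\Theta.
\end{gather*}
Then $0\le\gamma\le\frac1{10}$, $0\le\gamma'\le2$, and $\Psi$ is a diffeomorphism of $\R^2$. It is the identity outside the tube $\{t:|t_2-\gamma(t_1)|\le\omega\}$, and also outside a compact subset of $Q:=(-\frac14,\frac14)^2$. It maps $t_*:=(\frac18,\gamma(\frac18))$ to the origin.

The derivatives of $\Psi$ of orders $1$ through $4$, and the first derivative of $\Psi^{-1}$, are bounded by a fixed power of $M$. Let $H$ be the periodic extension of $\frac\mu2(\|\Psi(t)\|^2-\|t\|^2)$, where $\mu:=M^{-a}$. For a large absolute constant $a$, the function $H$ has the required bounds, the Lipschitz constant of $\Psi^{-1}$ is at most $1/\mu$, and $\mu\le\omega/3$. Set $b:=4a$, so that $p\epsilon\le\mu^4$.

Let us locate the $\epsilon$-stationary points on the event $\mathcal E$, using \eqref{eq.stairgrad}. If $t\in l+Q$ with $l\in\Z^2\setminus\{k\}$, then $p\|\nabla f_\Scal(x)\|\ge\frac12$. If $t\notin\Z^2+Q$, then $\nabla H(t)=0$ and $p\|\nabla f_\Scal(x)\|\ge\mu/4$. If $t\in k+Q$, then
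\[
 p\|\nabla f_\Scal(x)\|=\mu\|\nabla\Psi(t-k)\Psi(t-k)\|\ge\mu^3\|t-k-t_*\|.
\]
Thus, $\|\nabla f_\Scal(x)\|\le\epsilon$ forces $\|t-k-t_*\|\le\omega/3$. In that case, $t-k$ lies in the tube and its first component is at least $1/16$.

Give $\Scal$ and all $\xi_i$ to the algorithm, and count its output as a final query. It then makes at most $M/4$ queries. Reduce each point $t$ modulo $\Z^2$ to $[-\frac12,\frac12)^2$, and call the $r$th query \emph{lucky} if it lies in the tube and has $t_1\ge r/(8M)$. On $\mathcal E$, a correct output is lucky.

Consider a modified run in which the $r$th query is answered truthfully if $t_1<r/(8M)$, and as if $H=0$ otherwise. The two runs agree until the first lucky query. Since $\pi\ge0$, the $r$th modified answer involves only $\alpha_1,\dots,\alpha_r$. The $r$th modified query therefore does not depend on $\alpha_r$. Given all other random variables, at most one value of $\alpha_r$ makes it lucky, because $1/(10M^2)>2\omega$. Hence, a lucky query occurs with probability at most $1/4$. The success probability is at most $1/4+4/81<1/3$, and some fixed choice of $(\alpha_r)$ gives the desired instance.
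\end{proof}

For $\nu=0$, part (b) covers every $w\le N/2$. Lipschitz continuous Hessians are therefore not enough for a result like Theorem~\ref{th.main}.

We turn to the comparison with a direct solve. Without constraints, the Gradient-Eigenstep method takes gradient steps on $f_\Scal$ for as long as the gradient norm exceeds its tolerance. A lower bound for gradient descent thus applies to it. In the next instance, gradient descent computes the sampling error one binary digit at a time, cancels it exactly, and arrives at a degenerate point.

\begin{theorem}\label{th.direct}
There are absolute constants $C$ and $\bar t>0$ with the following property. For every sufficiently large even $N$ and every $p\in[N]$, there is an instance with $n\le2+\log_2N$ that satisfies Assumptions~\ref{ass.smooth}--\ref{ass.trans} with $\nu=1$ and $\kappa\le(\log N)^C$. On this instance, for every set $\Scal$ of size $p$ and every $\epsilon\in(0,N^{-2}]$, gradient descent on $f_\Scal$ from the origin, with any step sizes in $(0,\bar t\,]$, needs at least $\epsilon^{-2/3}$ iterations to reach $\|\nabla f_\Scal(x)\|\le\epsilon$.
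\end{theorem}
\begin{proof}
Fix three smooth functions on $\R$:
\begin{itemize}
\item $a$ is odd and nondecreasing, with $a=0$ on $[0,2]$ and $a=1$ on $[3,\infty)$;
\item $W$ is even, with $W=0$ on $[0,1]$, $W'\le0$ on $[1,2]$, and $W'(t)=t-4$ for $t\ge2$;
\item $U$ is supported in $[-1,1]$, with $U(t)=(t-\frac12)^4$ on $[-\frac12,\frac12]$.
\end{itemize}
Let $\Lambda:=1+\max|W''|$ and $\tau:=1/100$. Let $n$ be the least integer with $2^{n-1}>p$, and let $\xi_i\in\{-1,1\}$ have sum zero. Define
\begin{gather*}
 A_j(x):=\prod_{l<j}a(x_l)^2,\qquad r_j(x):=\frac1p\sum_{l<j}2^{n-1-l}a(x_l),\\
 f_i(x):=\sum_{j\in[n]}\Big(W(x_j)+\frac\Lambda2(1-A_j(x))x_j^2+\mu U(x_j)+\sigma(r_j(x)-\xi_i)x_j\Big).
\end{gather*}
Take $\Bcal:=[-R\sqrt n,R\sqrt n]^n$ for a large absolute constant $R$. Then take $\sigma:=\sigma_0/n^2$ and $\mu:=\sigma_0\sigma/p$ for a small absolute constant $\sigma_0$. Since $|r_j|\le2$, we can arrange that the terms containing $\mu$ or $\sigma$ contribute at most $\tau$ to $f_i$, and to each of its partial derivatives, on $\Bcal$. We can also arrange that $\mu|U'|\le\sigma/(2p)$, $\mu|U''|\le\tau$, and $\mu\le2^{-11}$.

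Assumption~\ref{ass.smooth} holds with $\kappa$ polynomial in $n$. So does Assumption~\ref{ass.licq}, since $W$ is bounded below and grows quadratically. To verify Assumption~\ref{ass.trans}, call the least $j$ with $|x_j|<3$ the \emph{front} of $x$. At the front, $A_j=1$. Moreover, each term $(1-A_l)x_l^2$ with $l>j$ is nonincreasing in $|x_j|$. Hence, for $x\in\Bcal$ and every $i$,
\begin{equation}\label{eq.push}
 \operatorname{sign}(x_j)\,\partial_jf_i(x)\le-\tfrac12\quad\text{if $j$ is the front and }|x_j|\ge2.
\end{equation}

Suppose that $\|\nabla f(x)\|\le\frac14$. If there is no front, then $\nabla^2f(x)=I$. Otherwise, \eqref{eq.push} gives $|x_j|<2$ at the front, so $A_l$ vanishes near $x$ for all $l>j$. For these $l$, one has
\[
 |x_l|\le|W'(x_l)+\Lambda x_l|\le\tfrac14+\tau.
\]
All derivatives of $a$ thus vanish at all components of $x$. Consequently, $\nabla^2f(x)$ is diagonal, and each diagonal entry other than the $j$th is at least $\frac12$. The covariance in \eqref{eq.trans} is $\sigma^2\mathbf 1\mathbf 1^T$. For a unit vector $d$, either its components other than the $j$th have norm at least $1/(4\sqrt n)$, or $|\mathbf 1^Td|\ge\frac12$. Thus, \eqref{eq.trans} holds with $\kappa$ polynomial in $n$.

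Now fix $\Scal$ and let $v:=\frac1p\sum_{i\in\Scal}\xi_i$. We show that gradient descent moves through phases $j=1,2,\dots$, where phase $j$ begins at a point with
\begin{equation}\label{eq.phase}
 3\le|x_l|\le5\ \ (l<j),\qquad|x_j|\le4\tau,\qquad|x_l|\le\tau\ \ (l>j),
\end{equation}
at which $p(v-r_j)$ is an integer of magnitude less than $2^{n-j}$. The origin has these properties for $j=1$. Choose $\bar t\le1/\Lambda$.

During phase $j$, a step of size $t$ replaces $|x_l|$, for $l<j$, by $(1-t)|x_l|+4t$ plus an error of at most $t\tau$. These components keep their signs and their magnitudes remain in $[3,5]$, so $r_j$ is constant. For $l>j$, as long as $|x_l|\le1$, the step replaces $x_l$ by $(1-t\Lambda(1-A_l))x_l$ plus an error of at most $t\tau$. Thus, the bound $|x_l|\le\tau$ persists while $A_l=0$, and otherwise $|x_l|$ grows by at most $t\tau$.

Suppose first that $v>r_j$, so that $v-r_j\ge1/p$ and $j<n$. While $x_j\in[-4\tau,2]$, one has $\partial_jf_\Scal\le-\sigma/(2p)$ and $A_l=0$ for all $l>j$. While $x_j\in(2,3)$, each step increases $x_j$ by at least $t/2$, by \eqref{eq.push}. In both ranges, $|\partial_jf_\Scal|$ is bounded by an absolute constant as long as the later components are at most $4\tau$ in magnitude. For small $\bar t$, each step therefore moves $x_j$ by at most $1/10$.

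It follows that the step sizes used while $x_j\in(2,3)$ sum to at most $2.2$. Hence, $|x_{j+1}|$ stays below $4\tau$, and $A_l=0$ for $l>j+1$. When $x_j$ first reaches $3$, \eqref{eq.phase} holds for $j+1$. In addition,
\[
 p(v-r_{j+1})=p(v-r_j)-2^{n-1-j}
\]
is an integer of magnitude less than $2^{n-1-j}$. The case $v<r_j$ is the same with signs reversed. In such phases, $\|\nabla f_\Scal\|\ge\sigma/(2p)>\epsilon$ for large $N$.

The tolerance can thus be met only in a phase with $v=r_j$, and this equality is forced if $j=n$. In that phase, $e:=\frac12-x_j$ starts in $[0.46,0.54]$ and is updated to $e(1-4t\mu e^2)$. Each step increases $e^{-2}$ by at most $16\mu$. After $k$ steps,
\[
 \|\nabla f_\Scal\|\ge4\mu e^3\ge4\mu(5+16\mu k)^{-3/2}.
\]
For large $N$, one has $\epsilon\le N^{-2}\le\mu/10$. Meeting the tolerance then requires $16\mu k\ge\frac12(4\mu/\epsilon)^{2/3}$. Since $\mu\le2^{-11}$, this gives $k\ge\epsilon^{-2/3}$.
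\end{proof}

For example, take $w=\lceil N^{5/6}\rceil$. On this instance, a direct solve needs at least $p\epsilon^{-2/3}$ individual evaluations for every sample set. From the same initial point, Algorithm~\ref{alg.main} has the cost \eqref{eq.cost} and fails with probability $N^{-1/12+o(1)}$ at most.

\section{Application: Sample Average Approximation}\label{sec.saa}

Now suppose that the objective and constraint functions are expectations of a random pair $(f_\omega,c_\omega)$. Call its distribution \emph{admissible} if Assumption~\ref{ass.smooth} holds almost surely with a fixed set $\Bcal$, Assumptions~\ref{ass.licq} and \ref{ass.trans} hold with expectations in place of averages, and $\E c_\omega(x_0)=0$. The sample average approximation (SAA) is problem \eqref{eq.prob} formed from $p$ independent draws. We wish to solve this problem with all $p$ of its terms. The algorithm may make auxiliary draws, which affect its path but not the problem being solved.

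\begin{theorem}\label{th.saa}
The following hold for the SAA problem with $p$ terms.
\begin{enumerate}
\item[(a)] For every admissible distribution with $\nu\in(0,1]$, Algorithm~\ref{alg.main}, supplied with at most $p$ auxiliary draws, returns a point with the properties in Theorem~\ref{th.main}(b) for the SAA problem, except with probability
\[
 \Ocal\big(\sqrt n\,p^{-\nu/(4+2\nu)}\big).
\]
It does so within $\Ocal(p^{25/6})+2p\lceil\log_2\log_2(1/\epsilon)\rceil$ individual evaluations.
\item[(b)] Let $\nu=0$, and let $\kappa$ and $b$ be as in Theorem~\ref{th.lower}. Consider any randomized algorithm that makes at most $\frac18(p\epsilon)^{-1/b}-1$ queries and any number of auxiliary draws. There is an admissible distribution with $n=2$ for which it finds an $\epsilon$-stationary point of the SAA problem with probability less than $1/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $\Gamma$ be the parameter that corresponds to $2\kappa$. Make $w:=\lfloor p/\Gamma\rfloor$ auxiliary draws and set $N:=p+w$. In this proof, $\Gamma$ is a fixed power of $\kappa$ and may be absorbed in $\Ocal(\cdot)$. We may assume that $p/n$ exceeds any prescribed power of $\kappa$, since otherwise the probability bound is trivial.

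Consider the values and first two derivatives of $L_i$, as well as $\nabla L_i\nabla L_i^T$, at points $z\in\Zcal$ and applied to unit vectors. These scalar quantities are $\Ocal(1)$, and they are $\Ocal(1)$-Lipschitz in $z$ and in the unit vectors. Fix a tolerance that is a sufficiently large power of $1/\kappa$. A net of size $\exp(\Ocal(n))$ and Hoeffding's inequality show that all of their averages over $[N]$ are within this tolerance of their expectations, except with probability $\exp(C'n-N/C')\le1/p$, where $C'=\Ocal(1)$.

On this event, the $N$ draws satisfy Assumptions~\ref{ass.smooth}--\ref{ass.trans} with $2\kappa$ in place of $\kappa$, and \eqref{eq.regime} holds. Indeed, their set $\Ccal$ is contained in the corresponding set for the expectations, and every pair $z$ to which Assumption~\ref{ass.trans} applies lies in $\Zcal$.

Relabel the draws by a uniformly random permutation. Conditionally on the relabeled list, the original $p$ draws form a uniformly random sample set. Theorem~\ref{th.main} now applies. Since $\frac1{2+\nu}-\frac12=-\frac\nu{4+2\nu}$, the claim follows from \eqref{eq.cost} and \eqref{eq.fail}.

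For (b), use \eqref{eq.stairs} with $h=p^{-1/2}$ and $\xi$ uniform on $\{-1,1\}^2$. Each component of $k=\sum_{i\in[p]}\xi_i$ has variance $p$, so $\Prob(\mathcal E^c)\le2/81$. The rest of the proof of Theorem~\ref{th.lower}(b) is unchanged. Auxiliary draws do not help, because all terms differ by linear functions that are given to the algorithm.
\end{proof}

In particular, with Lipschitz third derivatives and fixed $\kappa$, a sample size of order $n^3$ suffices for any fixed success probability.

\section{Conclusion}\label{sec.conclusion}

Variability among the terms of a finite sum can stand in for the strong Morse property. Exchanging one term at a time leads to a nondegenerate local minimizer of almost every subsampled problem, after which convergence is quadratic. The number of terms that must be left out is of order $N^{2/(2+\nu)}$ in fixed dimension, and for sample average approximation the dividing line is at three derivatives. A direct Gradient-Eigenstep solve has no such guarantee.

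We have not optimized the polynomial term in \eqref{eq.cost}, so the improvement over general complexity bounds concerns small tolerances. We do not know whether the factor $\sqrt n$ in \eqref{eq.fail} is necessary, or whether Theorem~\ref{th.saa}(a) holds without auxiliary draws.

\section*{Data Availability}

The results are mathematical, and no data sets were used.

\begin{thebibliography}{99}
\small
\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{BP} C. Beltr\'an and L. M. Pardo. Smale's 17th problem: average polynomial time to compute affine and projective solutions. \emph{J. Amer. Math. Soc.}, 22, 2009.
\bibitem{Bollapragada} R. Bollapragada and Y. Kumar. Stochastic augmented Lagrangian framework with second-order convergence guarantees for nonconvex expectation-constrained optimization. arXiv:2609.27329, 2026.
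\bibitem{Bubeck} S. Bubeck and D. Mikulincer. How to trap a gradient flow. In \emph{COLT}, 2020.
\bibitem{Carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{Cortild} D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.
\bibitem{Cui} Y. Cui, Q. Shi, X. Wang, and X. Xiao. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230, 2026.
\bibitem{CGR1} F. E. Curtis, L. Guo, and D. P. Robinson. Progressively sampled equality-constrained optimization. arXiv:2510.00417, 2025.
\bibitem{CGR2} F. E. Curtis, L. Guo, and D. P. Robinson. A local-linearly convergent algorithm for nonconvex equality-constrained optimization. arXiv:2608.12665, 2026.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26:513--534, 2016.
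\bibitem{Du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.
\bibitem{Fletcher} R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In \emph{Integer and Nonlinear Programming}. North-Holland, 1970.
\bibitem{Fujiwara} O. Fujiwara. Morse programs: a topological approach to smooth constrained optimization. \emph{Math. Oper. Res.}, 7:602--616, 1982.
\bibitem{Goyens} F. Goyens, A. Eftekhari, and N. Boumal. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. \emph{J. Optim. Theory Appl.}, 201:1198--1228, 2024.
\bibitem{GP} V. Guillemin and A. Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
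\bibitem{Hollender} A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.
\bibitem{Mei} S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 46, 2018.
\bibitem{Mokhtari} A. Mokhtari, A. Ozdaglar, and A. Jadbabaie. Efficient nonconvex empirical risk minimization via adaptive sample size methods. In \emph{AISTATS}, 2019.
\bibitem{OR} J. M. Ortega and W. C. Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.
\bibitem{SR} J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.}, 4, 1979.
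\bibitem{Vavasis} S. A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 3, 1993.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.
\end{thebibliography}

\end{document}
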